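# On the Approximation Ratio of Quantum Edge Contraction (Recursive QAOA) for the Weighted MAX-CUT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A contraction heuristic for MAX-CUT repeatedly selects an edge by some score and merges its endpoints. The recursive quantum approximate optimization algorithm (RQAOA) takes its scores from a quantum circuit of depth $p$. It was introduced to escape the limitations that locality imposes on such circuits. We determine its worst-case approximation ratio on graphs with positive integer weights, assuming exact scores and globally optimal circuit angles. For every fixed $p$ the ratio is zero: there are connected graphs in which almost all of the weight can be cut and RQAOA cuts almost none of it, however ties are broken. A simple correction of its sign rule restores the ratio $1/2$. We show that the corrected heuristic cannot guarantee $1/2+\varepsilon$, even at depth $c\log n/\log\log n$ for a small constant $c$.

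## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with edge weights $w_{ij}\ge 0$. A vector $x\in\{\pm1\}^V$ describes a cut of weight

$$cut(x)=\tfrac12\sum_{ij\in E}w_{ij}(1-x_ix_j),$$

and the MAX-CUT problem asks for a heaviest cut. We write $W^*$ for its weight and $W$ for the total edge weight.

Kahruman, Kolotoglu, Butenko and Hicks [12] looked for simple construction heuristics that improve on the $\frac12$-approximation of Sahni and Gonzalez [16]. They proposed to contract a lightest edge repeatedly, and proved that this yields at least $W/3$. Their work raises the question of how much contraction can achieve when the edge is selected by a better informed score.

A prominent score of this kind comes from quantum computing. The quantum approximate optimization algorithm (QAOA) [8] samples cuts from a circuit of depth $p$ with $2p$ adjustable angles. Recursive QAOA [4] optimizes the angles, contracts the edge whose endpoints are most strongly correlated, and repeats. Contraction shortens distances, so the locality arguments that limit QAOA do not apply to it directly.

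In this paper we prove two results for graphs with positive integer weights. Both assume exact scores and exact maximization over the angles, and both hold for every way of breaking ties.

- At every fixed depth, the approximation ratio of RQAOA is **zero** (Theorem 1). Plain QAOA with optimal angles always cuts at least $W/2$ in expectation, so recursion can destroy its guarantee.
- If the weight of the selected edge, instead of its score, decides whether the edge is cut, the ratio becomes **exactly $1/2$**. The upper bound $1/2+o(1)$ holds up to depth $c\log n/\log\log n$, and also when the angles are confined to their natural small range (Theorem 2).

The main difficulty is that the angles are chosen afresh after every contraction, by maximizing a function for which no usable formula is known. We overcome it with a family of short odd cycles of negligible total weight that controls the maximizer throughout the relevant part of the run.

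Section 2 reviews earlier work. Section 3 defines the heuristic and studies its scores, and Section 4 shows how to control the angles. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

## 2 Contraction algorithms and their approximation ratios

The approximation ratio of an algorithm is the infimum, over all inputs, of the weight of its cut divided by $W^*$. The algorithm of Sahni and Gonzalez [16] has ratio $1/2$, and Costello, Shapira and Tetali [5] showed that a random vertex order does not improve this. Goemans and Williamson [10] obtained $0.878$ by semidefinite programming.

The heuristic of [12] always puts the merged vertices on the same side. Hassin and Leshenko [11] introduced a differencing version, which puts them on opposite sides and subtracts weights. Wang, Wu and Zuo [17] compare these rules with a signed version that allows both operations.

For QAOA, Bravyi, Kliesch, Koenig and Tang [4] proved that symmetry and locality limit the ratio at small depth. Farhi, Gamarnik and Gutmann [7] lowered the limit to $1/2+\varepsilon$, and Barak and Marwaha [3] studied local algorithms on graphs of large girth. Lemma 1(d) below is an indistinguishability argument of the same kind.

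RQAOA was proposed in [4] as a remedy. At depth one it is optimal on cycles [4] and on complete graphs of even order [2]. Patel, Jerbi, Bäck and Dunjko [15] found instances on which it is suboptimal at depth one. Bae, Kwon, Vijendran and Lee [1] observed failures on weighted bipartite graphs and removed them by restricting the angles. We know of no earlier result that bounds its ratio away from one at every depth.

We also use known tools for QAOA on a cycle. These are the fermionic description of Wang, Hadfield, Jiang and Rieffel [18], the comparison with a frustrated cycle due to Mbeng, Fazio and Santoro [14], and quantum signal processing [9]. The last of these has been applied to QAOA on cycles before; see [13].

## 3 The quantum contraction heuristic

Contraction may create negative weights, so we consider graphs with nonzero integer weights $J_{ij}$. Place a qubit on each vertex, with Pauli operators $X_i,Z_i$, and put

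$$H=\sum_{ij\in E}J_{ij}Z_iZ_j,\qquad B=\sum_iX_i,\qquad \psi=e^{-i\beta_pB}e^{-i\gamma_pH}\cdots e^{-i\beta_1B}e^{-i\gamma_1H}|+\rangle^{\otimes n}.$$

The *score* of a pair of vertices is $s_{ij}=-\langle\psi|Z_iZ_j|\psi\rangle$. It is the mean of $-x_ix_j$ when $x$ is obtained by measuring $\psi$. The *gain* is $\sum_{ij\in E}J_{ij}s_{ij}$, and maximizing it is the same as maximizing the expected cut. The maximum exists because the gain is periodic in each angle.

> **Algorithm 1: RQAOA [4]**
>
> **Input:** a graph with integer weights $J=w$, a depth $p$ and a cutoff $n_c$
>
> **Output:** a cut $x$
>
> **while** there are more than $n_c$ vertices and at least one edge **do**
>
> 1. Choose $(\gamma,\beta)\in\mathbb R^{2p}$ maximizing the gain.
> 2. Choose an edge $uv$ maximizing $|s_{uv}|$.
> 3. Set $\sigma=-1$ if $s_{uv}>0$, and $\sigma=1$ otherwise. Record $x_v=\sigma x_u$.
> 4. Set $J_{ui}=J_{ui}+\sigma J_{vi}$ for $i\ne u,v$. Delete $v$ and all edges of weight zero.
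>
> **end**
>
> Solve the remaining instance exactly and apply the recorded relations.

We write $\operatorname{dist}(y)$ for the distance from $y$ to $\pi\mathbb Z$. The following constants depend only on $p$:

$$r=2p+1,\quad \rho=1-\frac2r,\quad \Delta=\frac1{pr},\quad Q=13pr^2,\quad M=4Q^2,\quad q=Q!,\quad C=\frac{700pM^2}{\Delta}.$$

Our instances are *chains*. A chain consists of vertex-disjoint graphs, called *pieces*, each with one marked vertex, and a path through the marked vertices. The edges of the path are called *links* and have weight $\pm q$. Contracting an edge inside a piece leaves a chain.

**Lemma 1.** *The following hold for all angles.*

*(a) The score $s_{uv}$ is unchanged if all vertices at distance greater than $p$ from $\{u,v\}$ are deleted. It is zero if $u$ and $v$ are at distance greater than $2p$ or in different components.*

*(b) Negating all weights at a vertex $v$ ("switching" $v$) negates the scores of the pairs containing $v$ and preserves the others.*

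*(c) Let $H=H_0+aH'$, where $H_0$ and $H'$ come from graphs with integer weights, and suppose $\operatorname{dist}(a\gamma_t)\le\tau$ for all $t$. Let $\phi_t$ be the state after $t$ layers of the circuit for $H_0$. Then the scores for $H$ and $H_0$ differ by at most $2p\tau\max_t\|H'\phi_t\|$.*

*(d) Let $F$ be a set of edges of weight $\pm a$ in a piece of girth at least $2p+3$, and suppose they touch $k$ vertices. Then $|\sum_{e\in F}J_es_e|\le a\sqrt{2k|F|}$.*

*Proof.* Conjugation by one layer extends the support of an operator by distance at most one. The state is also invariant under flipping all qubits of a component, so $\langle Z_u\rangle=0$. These facts give (a). Conjugation by $X_v$ fixes $B$ and the initial state, which gives (b).

For (c), we have $e^{-i\gamma_taH'}=\pm e^{-i\tau_tH'}$ with $|\tau_t|\le\tau$. Remove these factors one at a time, starting with the first layer. Up to sign, the $t$-th removal moves the final state by at most $\tau\|H'\phi_{t-1}\|$. A score moves by at most twice as much as the state.

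For (d), Hoeffding's inequality and a union bound show that some signs $\sigma_{ij}$ satisfy

$$\Big|\sum_{ij\in F}\sigma_{ij}x_ix_j\Big|\le\sqrt{2k|F|}\quad\text{for all }x,\tag{1}$$

since random signs fail with probability at most $2^{k-1}\cdot2e^{-k}<1$. The vertices of the piece within distance $p$ of an edge $e\in F$ induce a tree. Any change of signs on this tree is obtained by switching unmarked vertices, so it preserves $J_es_e$. We may therefore give $F$ the signs $\sigma$ and take expectations in (1). □

In particular, if $\operatorname{dist}(q\gamma_t)\le\tau$ for all $t$, parts (a) and (c) give:

$$\begin{gathered}\text{links have absolute score at most }2p\tau,\text{ and}\\ \text{scores inside a piece are within }4p\tau\text{ of those in the isolated piece.}\end{gathered}\tag{2}$$

**Lemma 2.** *(a) Suppose a piece is an $r$-cycle whose edges all have weight $a>0$. Its average edge score is at most $\rho$. For every $t$, this average is also at most $\rho-\Delta+2r\operatorname{dist}(a\gamma_t)$.*

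*(b) On an isolated cycle of length at least $4p+2$ with equal weights, every nonadjacent pair has absolute score at most $\rho$.*

*Proof.* (a) Say that an edge *fails* if $J_{ij}x_ix_j>0$. Some edge of the odd cycle always fails, which gives the first bound.

Now omit the gates of the cycle edges from layer $t$. This changes each score by at most $2r\operatorname{dist}(a\gamma_t)$. The cycle edges then act in only $p-1$ layers. Hence the failure probability of an edge is determined by the path of $2p$ vertices centered on it, together with the rest of the chain if that path contains the marked vertex. For one edge the path misses the marked vertex. For the other $2p$ edges, the marked vertex takes each of the $2p$ positions once.

Replace the piece by a cycle of length $2p$ with one weight $-a$ and all others $a$ (two parallel edges if $p=1$). Up to switching, its edges see the same $2p$ paths, and one of its edges always fails. So these $2p$ failure probabilities sum to at least $1$. The same comparison with nothing attached shows that the remaining edge fails with probability at least $1/(2p)$. The average score is thus at most $1-\frac2r(1+\frac1{2p})=\rho-\Delta$.

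(b) Let the pair have distance $j$ and score $s$. By Lemma 1(a) we may assume $2\le j\le2p$, and we may assume $s\neq0$. Take a cycle of length $j(p+2)$ with the same edge weight, and choose $p+2$ equally spaced vertices on it. Each consecutive pair of them has score $s$. Negating one weight negates exactly one of these scores, by Lemma 1(a,b).

The product of the $p+2$ variables $-x_ux_v$ for these pairs is a constant. Therefore, in one of the two cycles, every outcome has a variable whose sign differs from that of its mean. Hence $(p+2)(1-|s|)/2\ge1$, and $|s|\le1-2/(p+2)\le\rho$. □

Let $f_\ell(\gamma,\beta)$ be the edge score of an isolated cycle of length $\ell$ with unit weights. The case $\ell=2$ is a single edge of weight $2$. Multiplying the weights by $a$ gives the score $f_\ell(a\gamma,\beta)$.

We recall the standard fermionic description; see [18]. On the subspace $\prod_iX_i=1$, the Jordan–Wigner transformation gives free fermions with momenta $k=(2j+1)\pi/\ell$. Each pair $\pm k$ carries one qubit, initially $|0\rangle$. On it, $B$ acts as $2Z$ and $H$ acts as $2T^{-1}ZT$, where $T=e^{i\theta X}$ and $2\theta=\pi-k$. For odd $\ell$ the momentum $\pi$ is unpaired and adds the constant $1$ to $H$. Since $T^{-1}=ZTZ$, we obtain

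$$f_\ell=1-\frac2\ell\sum_{j=0}^{\ell-1}|P(\theta_j)|^2,\qquad\theta_j=\frac\pi2-\frac{(2j+1)\pi}{2\ell},\tag{3}$$

where

$$P(\theta)=\langle0|U(\theta)|0\rangle,\qquad U(\theta)=Te^{i\varphi_1Z}T\cdots e^{i\varphi_{2p}Z}T,$$

and the phases $\varphi_j$ are $\frac\pi2-2\beta_p,\ \frac\pi2-2\gamma_p,\ \dots,\ \frac\pi2-2\beta_1,\ \frac\pi2-2\gamma_1$.

The function $P$ is an odd polynomial of degree at most $r$ in $\cos\theta$, and $|P(0)|=1$. By (3), $f_\ell$ has period $\pi/2$ and is $8$-Lipschitz in each angle. Write $P=\sum_jc_je^{ij\theta}$. For $\ell>r$, formula (3) becomes $1-2\sum_j|c_j|^2$, which we denote by $f_\infty$. Switching alternate vertices of an even cycle shows that $f_\infty(-\gamma,\beta)=-f_\infty(\gamma,\beta)$.

We use two facts from quantum signal processing [9, Theorems 3 and 4]. First, the top row of $U\in SU(2)$ is $(P,\ iS\sin\theta)$ for a polynomial $S$ in $\cos\theta$. Second, suppose an odd polynomial of degree at most $r$ has modulus at most $1$ on $[-1,1]$ and at least $1$ on the rest of the real line. Then it equals $P$, up to a constant of modulus one, for some choice of phases.

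**Lemma 3.** *(a) The maximum of $f_r$ is $\rho$, and it is attained at finitely many points modulo $\pi/2$.*

*(b) At each of these points, $f_\infty=\rho+1/r^2$.*

*(c) If $f_r\ge\rho-1/(64r^3)$, then $f_2\ge\rho+1/(2r)$.*

*Proof.* For $\ell=r$ the nodes in (3) are $\pi j/r$ with $|j|\le p$. Thus $f_r\le\rho$, with equality exactly when $P$ vanishes at the nonzero nodes. Together with oddness this prescribes $r$ roots, so equality means that $P=P(0)P^*$, where

$$P^*(\theta)=\frac{\cos\theta\,\sin r\theta}{r\sin\theta}.$$

As a polynomial in $y=\cos\theta$, this is $y/r$ times the Chebyshev polynomial of the second kind of degree $2p$. It satisfies both modulus conditions, so the value $\rho$ is attained.

At a maximizer, the polynomial $S\bar S=(1-P^{*2})/(1-y^2)$ is fixed and nonzero. This leaves finitely many choices of $S$ up to a constant of modulus one. Hence there are finitely many choices of $U$, up to multiplication on both sides by constant diagonal matrices in $SU(2)$.

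Suppose two maximizers give $U'=DUD'$ with such matrices $D,D'$. The coefficient of $e^{ir\theta}$ in $U$ is $(\prod_j\cos\varphi_j)|+\rangle\langle+|$, and it is nonzero because $P^*$ has degree $r$. Comparing these coefficients gives $D,D'\in\{\pm I\}$. Cancel the leftmost $T$ and compare leading coefficients again to get $\varphi_1'\equiv\varphi_1\pmod\pi$. Continuing in this way proves (a).

The Fourier coefficients of $P^*$ are $1/r$, taken $r-1$ times, and $1/(2r)$, taken twice. This gives (b).

For (c), let $P-P(0)P^*$ have Fourier coefficients $d_j$. The mean of its squared modulus over the $r$ nodes equals $(\rho-f_r)/2$. It also equals $\sum_j|d_j|^2+2|d_r|^2$, because $d_{-r}=d_r$. There are $r+1$ coefficients, so Cauchy–Schwarz gives $|P-P(0)P^*|\le1/(8r)$ everywhere. Since $|P^*(\pi/4)|^2=1/(2r^2)$,

$$f_2=1-2|P(\pi/4)|^2\ge1-\frac1{r^2}-\frac1{2r}\ge\rho+\frac1{2r}.\qquad\square$$

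## 4 Controlling the angles

By Lemma 2(a), an $r$-cycle needs all $p$ layers to approach its best score. We turn this into an arithmetic condition on $\gamma$. Given a positive integer $w$, define the *ladder*

$$L(h,I)=\{w+h2^ij:\ 0\le i\le I,\ 0\le j\le M\}.$$

**Lemma 4.** *Let $y$ be real. If $\operatorname{dist}(ay)>\pi/Q$ for all $a\in L(h,I)$, then $\operatorname{dist}(qhy)\le q2^{-I}$.*

*Proof.* Put $\alpha_i=h2^iy/\pi$. By Dirichlet's theorem, $\alpha_i=u_i/v_i+\epsilon_i$ for a reduced fraction with $1\le v_i\le M$ and $|\epsilon_i|\le1/(v_iM)$.

Suppose $v_i\ge Q$. For some $0\le j<v_i$, the number $wy/\pi+ju_i/v_i$ is within $1/(2Q)$ of an integer. Then $wy/\pi+j\alpha_i$ is within $1/(2Q)+1/M<1/Q$ of an integer, contrary to the hypothesis. So every $v_i$ is less than $Q$.

Now $u_{i+1}/v_{i+1}-2u_i/v_i=2\epsilon_i-\epsilon_{i+1}$ has absolute value at most $3/M<1/Q^2$, and therefore vanishes. Thus $|\epsilon_0|\le2^{-I}/M$. Since $v_0$ divides $q$, the claim follows. □

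Fix an integer $w\ge C$, a number $0<\nu<1$ and an integer $I'\ge0$. Put

$$I=\lfloor\log_2(w/C)\rfloor,\qquad\tau=2Cq/w,\qquad R=(I+I'+2)(M+1)+1/\nu.$$

Let $N$ be a sufficiently large multiple of $w$. Let $\mathcal L$ be either $L(1,I)$ (*one ladder*) or $L(1,I)\cup L(N,I')$ (*two ladders*).

Given $Y\ge r\max\mathcal L$, define the *control cycles* as follows. For each $a\in\mathcal L$, take copies of the $r$-cycle with all weights $a$. Their total weight is to lie in $[Y,2Y]$ if $a\ne w$, and in $[Y/\nu,2Y/\nu]$ if $a=w$. Together with one link for each cycle, they weigh at most $3RY$ under the hypothesis of the next lemma.

**Lemma 5.** *Suppose $R\tau\le\Delta/(100p)$. Consider a chain whose pieces are the control cycles and $k$ others. Suppose that, for all angles, the edges of the other pieces contribute at most $\Delta Y/10-kq$ in absolute value to the gain. Then all angles maximizing the gain satisfy:*

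*(a) $\operatorname{dist}(q\gamma_t)\le\tau$ for all $t$, and, with two ladders, $\operatorname{dist}(qN\gamma_t)\le q2^{-I'}$;*

*(b) $f_r(w\gamma,\beta)\ge\rho-\nu$;*

*(c) all links and all edges of control cycles have absolute score at most $\rho+4p\tau$.*

*With one ladder, the same holds for maximizers over any set containing all angles with $\max_t|\gamma_t|\le\pi/(4w)$.*

*Proof.* Define the *loss* as $\sum_eJ_e(\rho-s_e)$, summed over the edges of the control cycles. By Lemma 2(a), each cycle contributes a nonnegative amount. We first find angles with small loss.

Take a maximizer $(\gamma^*,\beta^*)$ of $f_r$ with $|\gamma_t^*|\le\pi/4$. With one ladder, put $\gamma^\circ=\gamma^*$. With two ladders, obtain $\gamma^\circ$ by rounding $\gamma^*$ toward zero to multiples of $\pi w/N$. For large $N$ we have $f_r(\gamma^\circ,\beta^*)\ge\rho-\Delta/(50R)$. Use the angles $(\gamma^\circ/w,\beta^*)$.

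With two ladders, an isolated cycle with weight in $L(N,I')$ has score $f_r(\gamma^\circ,\beta^*)$, by periodicity. For $a\in L(1,I)$, the score differs from this value by at most $7p(a-w)/w$. These differences sum to at most $14pM^22^I/w\le\Delta/50$. Also $|q\gamma_t^\circ/w|\le\tau$, so (2) applies. The loss is therefore at most

$$2Y(\Delta/50+\Delta/50+4p\tau R)\le0.16\,\Delta Y.$$

There are at most $2RY/w$ control cycles, so the links weigh at most $kq+\Delta Y/100$ in total. Hence the edges outside the control cycles always contribute at most $0.11\,\Delta Y$ in absolute value. At a maximizer the loss is consequently at most $0.38\,\Delta Y<\Delta Y/2$.

It follows that, for each $a\in\mathcal L$, some control cycle with weight $a$ has average score greater than $\rho-\Delta/2$. Lemma 2(a) gives $\operatorname{dist}(a\gamma_t)>\Delta/(4r)>\pi/Q$ for all $t$. Lemma 4 now gives (a), so (2) also holds at the maximizer.

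Some cycle with weight $w$ has average score greater than $\rho-\Delta\nu/2$, and $4p\tau\le\Delta\nu/25$. This proves (b). Similarly, $0<\rho-\Delta/2-4p\tau\le f_r(a\gamma,\beta)\le\rho$ for every $a\in\mathcal L$. Together with (2), this proves (c). □

## 5 The approximation ratio of the heuristic

With two ladders, weights that are small multiples of $qN$ have almost no effect on the circuit. We give such a weight to the edges that matter. We then thread them with long cycles whose edges have large negative scores, so that the heuristic collapses them.

A partly collapsed graph may offer a large gain, which would defeat the control cycles. The following lemma lets us ensure that only a small part of the graph is collapsing at any time.

**Lemma 6.** *There are $1<y_0<y_1<2$, $\kappa>0$ and $0<\nu<1$, depending only on $p$, with the following property. If $g\in[-2C,2C]^p$ and $f_r(g,\beta)\ge\rho-\nu$, then $\Phi(y)=f_\infty(yg,\beta)$ satisfies*

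$$\Phi(y)\ge\rho+\frac1{2r^2}\quad\text{and}\quad|\Phi'(y)|\ge\kappa\qquad\text{for }y_0\le y\le y_1.$$

*Proof.* Take $\beta$ modulo $\pi/2$. By Lemma 3(a), only finitely many pairs $(g,\beta)$ in this range have $f_r=\rho$. For each of them, $\Phi$ is analytic, $\Phi(0)=0$ and $\Phi(1)=\rho+1/r^2$. Thus the zeros of $\Phi'$ are isolated. We can therefore choose one interval slightly to the right of $1$, and one $\kappa>0$, such that both inequalities are strict for all these pairs. By continuity and compactness they persist for $f_r\ge\rho-\nu$ when $\nu$ is small. □

For each $d\ge3$, fix a connected bipartite $d$-regular graph $K$ of girth at least $2p+3$ on $m=d^{O(p)}$ vertices. A component of the bipartite double cover of a graph of Erdős and Sachs [6] will do.

**Theorem 1.** *For every $p\ge1$ and $\varepsilon>0$, there are $c>0$ and arbitrarily large connected graphs with positive integer weights such that*

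$$W^*\ge(1-\varepsilon)W,$$

*while every run of Algorithm 1 with depth $p$ and cutoff $n_c\le cn$ returns a cut of weight at most $\varepsilon W$. The degrees and weights of these graphs are bounded in terms of $p$ and $\varepsilon$.*

*Proof.* Let $d$ be large. Implied constants depend only on $p$.

*The construction.* A *trap* consists of $d$ disjoint copies of $K$, whose edges are called *core edges*, and a cycle called the *thread*. The thread visits all vertices of the first copy, then all vertices of the second, and so on. Consecutive visited vertices are joined by paths of $2p+3$ new edges through new vertices. A trap has girth at least $2p+3$ and has $E_0=d^{O(1)}$ edges.

Take $\nu$ from Lemma 6, put $w=qd^2$, and let $I'$ be the least integer with $q2^{-I'}\le1/(E_0d^2)$. Then $R=O(\log d)$ and $\tau=O(d^{-2})$, so $R\tau\le\Delta/(100p)$. Use two ladders, and put $\Lambda=qN$.

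Choose multiples $a_1<\dots<a_d$ of $q$ such that the numbers $a_b/w$ lie in $[y_0,y_1]$ and are at least $(y_1-y_0)/(2d)$ apart. A trap of *level* $b$ has weight $\Lambda$ on its core edges and weight $\Lambda-a_b>0$ on its thread edges. Take the same large number of traps of each level, and let $W_0$ be the total weight of the core edges. The threads weigh $O(W_0/d)$.

Put $Y=30W_0/(\Delta\sqrt d)$. With enough traps, $Y\ge r\max\mathcal L$. Our graph is the chain formed by the traps and the control cycles, with all links of weight $q$. The core edges form a bipartite graph, so

$$W^*\ge W_0,\qquad W=\big(1+O(d^{-1/2}\log d)\big)W_0.\tag{4}$$

*The invariant.* Call a trap *fresh* if none of its edges has been contracted. Call it *finished* once its thread has shrunk to length $4p+1$, and *active* otherwise. We claim that the following hold until all traps are finished.

1. No link and no edge of a control cycle is contracted.
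2. In an unfinished trap, only thread edges are contracted, always with $\sigma=1$.
3. Among the levels containing unfinished traps, only the lowest and the highest contain active traps.

Suppose the claim holds up to the current step. When a trap becomes finished, at most $4p+1$ edges of its original thread remain. All but at most $4p+1$ of its $d$ copies of $K$ have then collapsed to single vertices. So only an $O(1/d)$ fraction of its weight survives. Further contractions cannot increase its total absolute weight.

By condition 3, the active traps weigh $O(W_0/d)$. By Lemma 1(d), the core edges of the fresh traps contribute at most $2W_0/\sqrt d$ in absolute value to the gain, at any angles. The threads and the allowance of $q$ per trap add $O(W_0/d)$. The total is at most $3W_0/\sqrt d=\Delta Y/10$, so Lemma 5 applies to the current graph.

Let $(\gamma,\beta)$ be the chosen angles. By Lemma 5(a), there is $g\in[-2C,2C]^p$ with $q\gamma\equiv(q/w)g\pmod\pi$. Hence $a\gamma\equiv(a/w)g\pmod\pi$ for every multiple $a$ of $q$. By Lemma 5(b), the pair $(g,\beta)$ satisfies the hypothesis of Lemma 6.

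Consider an unfinished trap of level $b$. By condition 2, its operator $H$ has the form

$$-a_b\sum_{ij\in\text{thread}}Z_iZ_j+\Lambda H',$$

where $H'$ has integer coefficients and $\|H'\|\le E_0$. Apply (2), and then Lemma 1(c) with $\operatorname{dist}(\Lambda\gamma_t)\le1/(E_0d^2)$. The scores in the trap are within $O(d^{-2})$ of those of an isolated cycle with weights $-a_b$. Its thread edges therefore have score

$$-\Phi(a_b/w)+O(d^{-2}).$$

By Lemma 2(b), its other edges have absolute score at most $\rho+O(d^{-2})$. The same bound holds for links and control edges, by Lemma 5(c).

Since $\Phi\ge\rho+1/(2r^2)$, the selected edge either lies in a finished trap or is a thread edge with negative score. This preserves conditions 1 and 2.

The function $\Phi$ is monotone on $[y_0,y_1]$, and its values at distinct levels differ by $\Omega(1/d)$. This exceeds the errors $O(d^{-2})$. So a selected edge in an unfinished trap belongs to the lowest or the highest unfinished level. Such a level stays lowest or highest until all its traps are finished. This preserves condition 3 and proves the claim.

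*The output.* For fixed $d$, the control cycles contain a fraction of the vertices that is bounded below by some $c>0$, however many traps we take. They remain intact, so the cutoff is not reached before all traps are finished. At that time, all but an $O(1/d)$ fraction of the core weight has been placed permanently inside one side or the other. By (4), the final cut weighs $O(d^{-1/2}\log d)W$. Taking $d$ large completes the proof. □

## 6 Modifications to the quantum contraction heuristic

In Theorem 1, the circuit responds to the positive weight $\Lambda-a_b$ as if it were $-a_b$. Two modifications suggest themselves.

**The sign correction:** Select the edge as before, but set $\sigma=-\operatorname{sign}(J_{uv})$, as in classical signed contraction [11, 17].

**The range restriction:** Maximize the gain subject to $|\gamma_t|\le A/\max_e|J_e|$ for all $t$, with a fixed $A\ge\pi/2$. This is in the spirit of [1].

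The sign correction restores a guarantee, but neither modification improves on the ratio of Sahni and Gonzalez.

**Theorem 2.** *(a) With the sign correction, Algorithm 1 always returns a cut of weight at least $W/2$.*

*(b) For every $p\ge1$ and $0<\varepsilon<1/2$, there is a connected graph with positive integer weights and $n$ vertices, where $1/\varepsilon\le n\le(p/\varepsilon)^{O(p)}$, with the following property. Every run of Algorithm 1 with depth $p$ and cutoff at most $n/2$, using either, both or neither modification, returns a cut of weight at most $(1/2+\varepsilon)W^*$.*

*Proof.* (a) We have $2\,cut(x)-W=-\sum J_{ij}x_ix_j$ at the start. Each corrected contraction splits the constant $|J_{uv}|$ off this form. The form that remains at the end has mean zero, so its maximum is nonnegative.

(b) Implied constants are now absolute. Let $d$ be a large perfect square. Choose signs $\sigma_{uv}$ on the edges of $K$ satisfying (1). Split each vertex $v$ in one color class into two vertices $v^+$ and $v^-$. Replace each edge $uv$ by a *core edge* of weight $q$ from $u$ to $v^{\sigma_{uv}}$. Join $v^+$ to $v^-$ by a *decoy edge* of weight $2w$, where

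$$w=100r^2Cq\sqrt d.$$

The core edges form a bipartite graph of weight $W_0=qmd/2$. By (1), a cut that separates all pairs $v^+,v^-$ contains core weight at most $(1/2+1/\sqrt d)W_0$.

Form a chain from this piece and the control cycles for one ladder, with $\nu=1/(64r^3)$, $I'=0$ and $Y=20wm/\Delta$. Then

$$\tau=\frac1{50r^2\sqrt d},\qquad R\le(2p)^{O(1)}\log d,\qquad W-W_0\le(2p)^{O(1)}\frac{\log d}{\sqrt d}\,W_0.$$

Choose $d=(p/\varepsilon)^{O(1)}$ so that $R\tau\le\Delta/(100p)$, $W-W_0\le\varepsilon W_0/2$ and $1/\sqrt d\le\varepsilon/2$. The graph has at least $d$ vertices and at most $2m+2RY/w=(p/\varepsilon)^{O(p)}$.

Suppose that only decoy edges have been contracted and that at least one remains. The piece has girth at least $2p+3$, because each of its cycles projects to a closed trail in $K$. By Lemma 1(d), its contribution to the gain is at most $wm+qm\sqrt{2d}\le\Delta Y/10-q$ in absolute value. The largest weight is $2w$, so the restricted range contains all angles with $\max_t|\gamma_t|\le\pi/(4w)$. Thus Lemma 5 applies in every version of the algorithm.

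By (2), we may isolate the piece at a cost of $4p\tau$ in each score. By Lemma 1(a), we may then compute an edge's score in the tree within distance $p$ of it. Deleting a core edge disconnects its endpoints in this tree. Lemma 1(a,c) therefore bounds its absolute score in the chain by $6p\tau<\rho$.

For a decoy edge, let $qH'$ consist of the $d$ core edges at its endpoints. Deleting them isolates the decoy edge and puts their outer endpoints in distinct components. By the flip symmetry of each component, all cross terms in $H'^2$ have expectation zero, so $\|H'\phi_t\|=\sqrt d$. Lemmas 1(c), 3(c) and 5(b) show that the decoy has score at least

$$f_2(w\gamma,\beta)-2p\tau\sqrt d-4p\tau\ \ge\ \rho+\frac1{2r}-6p\tau\sqrt d\ >\ \rho+4p\tau.$$

By Lemma 5(c), the next selected edge is a decoy edge. Its score and its weight are both positive, so either sign rule separates its endpoints.

There are $m/2<n/2$ decoy edges, so all are contracted before the cutoff is reached. The final cut weighs at most

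$$(1/2+1/\sqrt d)W_0+(W-W_0)\le(1/2+\varepsilon)W_0\le(1/2+\varepsilon)W^*.\qquad\square$$

For every fixed depth and cutoff, the sign-corrected heuristic thus has ratio exactly $1/2$. For growing depth, take $\varepsilon=1/\log n$ and pad the graph to $n$ vertices with isolated ones. This shows that, for an absolute constant $c>0$, all four versions have ratio at most $1/2+1/\log n$ on $n$-vertex graphs whenever $n$ is large, $p\le c\log n/\log\log n$ and $n_c\le n/2$.

## 7 Conclusion

We have shown that, on graphs with positive integer weights, RQAOA with exact scores and globally optimal angles has approximation ratio zero at every fixed depth. Its worst-case guarantee is therefore weaker than that of the original edge contraction heuristic [12]. Correcting the sign rule raises the ratio to $1/2$, and nearly logarithmic depth does not raise it by any constant.

Our instances are very large, and their weights are chosen with care, so the results do not conflict with good performance on typical inputs. They also leave two cases open: unweighted simple graphs, and implementations that choose their angles by local search.

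## References and Notes

1. E. Bae, H. Kwon, V. Vijendran and S. Lee. Modified recursive QAOA for exact Max-Cut solutions on bipartite graphs: closing the gap beyond QAOA limit. arXiv:2408.13207, 2024.
2. E. Bae and S. Lee. Recursive QAOA outperforms the original QAOA for the MAX-CUT problem on complete graphs. arXiv:2211.15832, 2022.
3. B. Barak and K. Marwaha. Classical algorithms and quantum limitations for maximum cut on high-girth graphs. arXiv:2106.05900, 2021.
4. S. Bravyi, A. Kliesch, R. Koenig and E. Tang. Obstacles to variational quantum optimization from symmetry protection. *Physical Review Letters*, 125:260505, 2020.
5. K. P. Costello, A. Shapira and P. Tetali. On randomizing two derandomized greedy algorithms. *Journal of Combinatorics*, 1:265–283, 2010.
6. P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12:251–257, 1963.
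7. E. Farhi, D. Gamarnik and S. Gutmann. The quantum approximate optimization algorithm needs to see the whole graph: worst case examples. arXiv:2005.08747, 2020.
8. E. Farhi, J. Goldstone and S. Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.
9. A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. *Proceedings of STOC*, 2019. Theorem numbers refer to arXiv:1806.01838.
10. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.
11. R. Hassin and N. Leshenko. Greedy differencing edge-contraction heuristic for the max-cut problem. *Operations Research Letters*, 49:320–325, 2021.
12. S. Kahruman, E. Kolotoglu, S. Butenko and I. V. Hicks. On greedy construction heuristics for the MAX-CUT problem. *International Journal of Computational Science and Engineering*, 3:211–218, 2007.
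13. K. Marwaha. The QAOA on the ring of disagrees. Preprint, 2026.
14. G. B. Mbeng, R. Fazio and G. Santoro. Quantum annealing: a journey through digitalization, control, and hybrid quantum variational schemes. arXiv:1906.08948, 2019.
15. Y. J. Patel, S. Jerbi, T. Bäck and V. Dunjko. Reinforcement learning assisted recursive QAOA. *EPJ Quantum Technology*, 11, 2024.
16. S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23:555–565, 1976.
17. J. Wang, C. Wu and F. Zuo. More on greedy construction heuristics for the MAX-CUT problem. arXiv:2312.10895, 2023.
18. Z. Wang, S. Hadfield, Z. Jiang and E. G. Rieffel. Quantum approximate optimization algorithm for MaxCut: a fermionic view. *Physical Review A*, 97:022304, 2018.
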